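\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}

\begin{document}

\title{\bf A Short Proof of Safety for the Shifted Collision Cone
Control Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shifted collision-cone barrier (SC3BF) of Kashiri and
Yaz{\i}c{\i}o\u{g}lu has a corner where its two edges tie and a
square-root singularity at contact. Their safety proof needs a separate
argument for each. We observe that the contact constraint on the closing
rate acts on a \emph{third edge} of the same barrier, so that one
last-crossing argument handles both. This gives their theorem in full:
for a small-slip kinematic bicycle and one disk moving at constant
velocity, every absolutely continuous trajectory that starts in the safe
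set and meets the filter's constraints almost everywhere remains in that
set. We also shorten their proof that a positive gain keeps the filter
feasible on the safe set under bounded inputs, for bounded forward and
obstacle speeds, and obtain a slightly larger closed-form gain.
\end{abstract}

\section{Introduction}

A safety filter for a vehicle needs two guarantees. Its constraints must
admit an input within the actuator limits, and inputs that meet them must
prevent collisions. For a filter built from a smooth Control Barrier
Function (CBF), the second guarantee follows from a scalar differential
inequality \cite{ames}.

Barriers based on the velocity obstacle \cite{fiorini}, such as the
Collision-Cone CBF \cite{thontepu}, are not smooth at contact. They involve
the length of the tangent from the robot to the obstacle, which behaves
there like a square root. Kashiri and Yaz{\i}c{\i}o\u{g}lu \cite{ky}
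introduced the shifted collision-cone CBF (SC3BF), which relaxes the cone
by an \emph{allowance} and switches to different constraints at contact.
They proved both guarantees for the kinematic bicycle. Because a trajectory
could touch the obstacle infinitely often, their safety proof decomposes
time into the contact set and its complementary intervals, and then
reassembles the pieces.

We show that this decomposition can be avoided. The quantity that the
filter protects at contact is a lower bound for the barrier at all other
times too. It can therefore be treated like an edge of the cone. Working in
the model of \cite{ky}, with small slip angle and one obstacle of constant
velocity, we make two contributions:
\begin{enumerate}
\item We derive the safety theorem \cite[Thm.~3.2]{ky} from one elementary
lemma. We prove the stronger form given in \cite[App.~IV]{ky}, for
absolutely continuous trajectories that start in the safe set and meet the
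constraints almost everywhere.
\item We give a shorter proof of the feasibility result
\cite[Prop.~3.1]{ky}, under the same input and speed bounds. It covers every
gain up to the closed-form threshold of \cite{ky}, and some larger ones.
\end{enumerate}
No result of \cite{ky} is assumed.

\section{Background}

\subsection{Bicycle, Obstacle, and Line-of-Sight Frame}

The robot has position $\bm p$, heading $\theta$ and speed $v$. Write
$\bm e=(\cos\theta,\sin\theta)^\top$ and
$\bm e^\perp=(-\sin\theta,\cos\theta)^\top$. The small-slip bicycle with
rear-axle distance $\ell_r>0$ obeys
\begin{equation}
\dot{\bm p}=v\bm e+v\beta\bm e^\perp,\qquad
\dot\theta=v\beta/\ell_r,\qquad \dot v=a,
\label{eq:model}
\end{equation}
with input $\bm u=(a,\beta)$ in the box
$\mathcal U=\{|a|\le a_{\max},\ |\beta|\le\beta_{\max}\}$. The obstacle is a
disk whose center $\bm p_o$ has constant velocity $\bm v_o$. The state is
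$x=(\bm p,\theta,v,\bm p_o)$. A \emph{trajectory} is a locally absolutely
continuous curve $x(t)$ that obeys these equations almost everywhere.

Set $\Delta\bm p=\bm p_o-\bm p$, $\Delta\bm v=v\bm e-\bm v_o$ and
$\rho=\|\Delta\bm p\|$. A collision means $\rho<r$, where $r>0$ is the
safety radius, and \emph{contact} means $\rho=r$. For $\rho\ge r$ let
$d=\sqrt{\rho^2-r^2}$.

For $\rho>0$ let $\gamma$ be the polar angle of $\Delta\bm p$, and let
$\tilde\theta=\theta-\gamma$. Turning the axes through $\gamma$ gives the
\emph{line-of-sight frame}. In it $\Delta\bm v$ has components $(w,z)$, the
closing rate and the transverse rate. These are written
$(\Delta v_\parallel,\Delta v_\perp)$ in \cite{ky}. Both are smooth
functions of the state on $\{\rho>0\}$.

\subsection{The SC3BF and Its Controller}

Fix a gain $\kappa\ge0$ and an exponent $p\ge1$. Following \cite{ky}, define
for $\rho\ge r$ the two \emph{edges}
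\begin{equation}
h_\sigma=-rw+\sigma dz+r\kappa d^{\,p}v^2,\qquad \sigma=\pm1,
\label{eq:edges}
\end{equation}
the barrier $h=\max(h_{+1},h_{-1})$, and the safe set
$\mathcal C=\{\rho\ge r,\ h\ge0\}$. The allowance is the quantity
$\kappa d^{\,p}v^2$.

Let $\alpha$ be an extended class-$\mathcal K$ function, that is,
continuous and strictly increasing with $\alpha(0)=0$. The controller is a
quadratic program that returns the point of $\mathcal U$ nearest to a
nominal input, subject to
\begin{equation}
\begin{cases}
\dot h_\sigma\ge-\alpha(h_\sigma) & \text{if }\rho>r,\\
\dot\rho\ge0\ \text{ and }\ \dot w\le0 & \text{if }0<\rho\le r.
\end{cases}
\label{eq:con}
\end{equation}
Here $\sigma=+1$ for $z\ge0$ and $\sigma=-1$ for $z<0$, so the selected edge
satisfies $h_\sigma=h$. The rates in \eqref{eq:con} are affine in $\bm u$
(Appendix~\ref{app:rate}).

\subsection{Related Work: Proofs of Invariance and Feasibility}

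The invariance criteria of \cite{glotfelter,maghenem} extend the smooth
theory to locally Lipschitz barriers. They do not apply directly to $h$,
which fails to be locally Lipschitz at contact states with $z\ne0$.

The only earlier proof of safety for \eqref{eq:con} that we know is
\cite[App.~IV]{ky}. It first shows $\rho\ge r$. It then uses a lemma on the
derivative of a maximum to show that, while $h$ is negative, it is monotone
between contacts. Finally it writes an increment of $-rw$ as an integral
over the contact set plus a series over the intervals between contacts. We
keep from that proof the order of the two claims, $\rho\ge r$ and then
$h\ge0$, and the use of the identity $h=-rw$ at contact.

Our replacement for the rest uses a classical device. One picks a level
that a function does not take at any exceptional time, and examines the
last crossing of that level. This is the idea behind Zygmund's monotonicity
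lemma, and its combination with Luzin's property~(N) is also classical; see
\cite{saks}. We claim no novelty for the device, and we prove the form that
we need.

For feasibility, \cite[App.~III]{ky} bounds the drift of an edge and then
distinguishes whether acceleration or steering can offset it. A similar
split is used for a braking barrier in \cite[Thm.~2]{han}. Our drift
estimate and our decomposition of the steering coefficient are those of
\cite{ky} in different notation. The change is that one chain of
inequalities replaces the split and the threshold calculation that follows
it.

\section{Proposed Argument}

\subsection{A Third Edge}

Let $h_0:=-rw$. By \eqref{eq:edges},
\begin{equation}
h-h_0=d\,|z|+r\kappa d^{\,p}v^2\ \ge\ 0\qquad(\rho\ge r),
\label{eq:third}
\end{equation}
with equality at contact. Adding $h_0$ to the maximum therefore leaves $h$
unchanged. Moreover, $h_0$ is smooth at contact, where \eqref{eq:con}
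requires $\dot h_0\ge0$.

So wherever $h<0$, some smooth function touches $h$ from below and is given
a nonnegative rate by the controller. It is $h_0$ at contact and the
selected edge elsewhere. A last-crossing argument needs this information at
only one well-chosen instant, so the arrangement of the contact times plays
no role.

\subsection{Main Results}

As in \cite{ky}, feasibility is studied under the speed bounds
\begin{equation}
0\le v\le v_{\max},\qquad \|\bm v_o\|\le v_{o,\max},
\label{eq:speed}
\end{equation}
which give $\|\Delta\bm v\|\le w_{\max}:=v_{\max}+v_{o,\max}$. A pair
$(\kappa,p)$ is \emph{admissible} if, for each $\alpha$ and each state of
$\mathcal C$ obeying \eqref{eq:speed}, some $\bm u\in\mathcal U$ satisfies
\eqref{eq:con}. Define
\begin{equation}
\begin{gathered}
V:=v_{\max}+\frac{2\ell_rw_{\max}}{r},\quad
M:=\max\Bigl(\frac{v_{\max}V}{a_{\max}},\frac{\ell_r}{\beta_{\max}}\Bigr),\\
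\bar\kappa:=\frac{1}{2rV+3w_{\max}M}.
\end{gathered}
\label{eq:gain}
\end{equation}

\begin{prop}[An explicit admissible gain]
\label{prop:gain}
Let $r$, $\ell_r$, $v_{\max}$, $a_{\max}$ and $\beta_{\max}$ be positive, and
let $v_{o,\max}\ge0$. Then $\bar\kappa>0$, and $(\kappa,1)$ is admissible
whenever $0\le\kappa\le\bar\kappa$. More generally, for any $\kappa\ge0$,
$p\ge1$ and $\alpha$, some $\bm u\in\mathcal U$ satisfies \eqref{eq:con} at
each state of $\mathcal C$ that obeys \eqref{eq:speed} and has either
$\rho=r$ or $p\kappa d^{\,p-1}\le\bar\kappa$.
\end{prop}

\emph{Proof:} Given in Appendices~\ref{app:contact} and~\ref{app:gain}.

Invariance needs neither the speed bounds nor an upper bound on the gain.

\begin{theorem}[Safety]
\label{thm:safety}
Let $\kappa\ge0$ and $p\ge1$. A trajectory that starts in $\mathcal C$ and
satisfies \eqref{eq:con} at almost every time stays in $\mathcal C$ for as
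long as it is defined. In particular, $\rho\ge r$ along it.
\end{theorem}

\emph{Proof:} Given in Appendix~\ref{app:safety}, which is independent of the
other appendices.

For an admissible pair, the program thus remains feasible along such a
trajectory while \eqref{eq:speed} holds. Here, as in \cite{ky}, the speed
bounds and the existence of the trajectory are hypotheses.

\subsection{Size of the Allowance}

The closed-form gain $\kappa^\star$ of \cite[App.~III]{ky} is a minimum of
two terms. Written with $V$, the second is
\[
\Bigl[2rV+3w_{\max}\Bigl(\frac{v_{\max}V}{a_{\max}}
+\frac{\ell_r}{\beta_{\max}}\Bigr)\Bigr]^{-1}.
\]
This has a sum where \eqref{eq:gain} has a maximum, so
$\bar\kappa>\kappa^\star$ for all parameters. The difference is modest. The
experiments of \cite{ky} use, in SI units, an enforced radius $r=1.05$ with
$\ell_r=0.2$, $v_{\max}=3.5$, $v_{o,\max}=1.2$, $a_{\max}=5$ and
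$\beta_{\max}=0.28$. These give $\kappa^\star\approx0.0136$ and
$\bar\kappa\approx0.0158$. Both are well below the gain $0.18$ that
\cite{ky} certifies numerically for that system, a computation we do not
revisit.

\section{Comparison of the Proofs}

Table~\ref{tab:compare} lists the steps that change. The first four are all
replaced by Lemma~\ref{lem:cross}. We never differentiate $h$, prove it
absolutely continuous or monotone on any interval, or integrate a rate. The
lemma rests on the intermediate value theorem and on the fact that
absolutely continuous functions preserve null sets, which follows directly
from their definition.

\begin{table}[t]
\centering
\caption{Steps in \cite{ky} and their replacements.}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}p{0.58\linewidth}p{0.34\linewidth}@{}}
\toprule
Step in \cite{ky} & Here\\
\midrule
Exit-time argument for $\rho\ge r$ & Lemma~\ref{lem:cross}\\
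Derivative of a maximum at a tie & not needed\\
Integral over contacts, series over gaps & not needed\\
Joining the monotone pieces & not needed\\
\midrule
Drift estimate & retained, \eqref{eq:drift}\\
Two-case bound on the authority & one chain, \eqref{eq:chain}\\
Solving a nonlinear condition on $\kappa$ & the condition is linear\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The contact constraint of SC3BF on the closing rate protects a third edge
of the barrier. With this observation, the safety theorem of \cite{ky} for
one constant-velocity obstacle follows from two applications of a
last-crossing lemma. Under the input and speed bounds of \cite{ky},
feasibility follows from two estimates, which also yield an explicit gain.

\appendices

\section{Rates in the Line-of-Sight Frame}
\label{app:rate}

By \eqref{eq:model},
\[
\tfrac{d}{dt}\Delta\bm p=-\Delta\bm v-v\beta\bm e^\perp,\qquad
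\tfrac{d}{dt}\Delta\bm v=a\bm e+\tfrac{v^2}{\ell_r}\beta\bm e^\perp .
\]
If a vector has line-of-sight components $(q_1,q_2)$, its derivative has
components $(\dot q_1-\dot\gamma q_2,\ \dot q_2+\dot\gamma q_1)$. Applying
this to $(\rho,0)$ and $(w,z)$ yields
\begin{equation}
\begin{aligned}
\dot\rho&=-w+v\beta\sin\tilde\theta,\qquad
\rho\dot\gamma=-z-v\beta\cos\tilde\theta,\\
\dot w&=a\cos\tilde\theta-\tfrac{v^2}{\ell_r}\beta\sin\tilde\theta
+\dot\gamma z,\\
\dot z&=a\sin\tilde\theta+\tfrac{v^2}{\ell_r}\beta\cos\tilde\theta
-\dot\gamma w.
\end{aligned}
\label{eq:rates}
\end{equation}
Reflecting the plane reverses the signs of $z$, $\tilde\theta$, $\dot\gamma$
and $\beta$. It preserves \eqref{eq:rates} and $\mathcal U$ and exchanges the
two edges, so we need the rate of $h_{+1}$ only. For $\rho>r$ put
\[
\begin{gathered}
k=p\kappa d^{\,p-1},\qquad m=z+rkv^2,\qquad n=(rz+dw)/\rho,\\
X=d\sin\tilde\theta-r\cos\tilde\theta,\qquad
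Y=r\sin\tilde\theta+d\cos\tilde\theta .
\end{gathered}
\]
Then $\dot h_{+1}=-r\dot w+d\dot z+m\dot d+2r\kappa d^{\,p}va$, with
$\dot d=\rho\dot\rho/d$. Inserting \eqref{eq:rates} gives
$\dot h_{+1}=L+aA+\beta B$, where
\begin{equation}
\begin{aligned}
L&=nz-\frac{\rho mw}{d}
=\frac{rz^2}{\rho}-\frac{rw}{d}\Bigl(\frac{rz}{\rho}+k\rho v^2\Bigr),\\
A&=X+2r\kappa d^{\,p}v,\\
B&=\frac{v^2}{\ell_r}Y
+v\Bigl(\frac{\rho m}{d}\sin\tilde\theta+n\cos\tilde\theta\Bigr).
\end{aligned}
\label{eq:LAB}
\end{equation}
The second form of $L$ uses $\rho^2-d^2=r^2$.

\section{Feasibility at Contact}
\label{app:contact}

At a contact state of $\mathcal C$ we have $-rw=h\ge0$. With $\bm u=0$,
\eqref{eq:rates} gives $\dot\rho=-w\ge0$ and $\dot w=-z^2/\rho\le0$. So
\eqref{eq:con} holds, as noted in \cite{ky}.

\section{Proof of Proposition~\ref{prop:gain}}
\label{app:gain}

Positivity of $\bar\kappa$ is clear from \eqref{eq:gain}. Since $k=\kappa$
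when $p=1$, it suffices to prove the general claim, and
Appendix~\ref{app:contact} covers $\rho=r$. Fix a state of $\mathcal C$
obeying \eqref{eq:speed}, with $\rho>r$ and $k\le\bar\kappa$. By reflection,
assume $z\ge0$, so that $\sigma=+1$.

The maximum of $\dot h_{+1}$ over $\mathcal U$ is the drift $L$ plus the
authority $\Phi=a_{\max}|A|+\beta_{\max}|B|$. As $\alpha(h_{+1})\ge0$, we need
only show $L+\Phi\ge0$. If $w\le0$, then $L\ge0$ by \eqref{eq:LAB}, so let
$w>0$. Then
\begin{equation}
0\le n\le w_{\max},\qquad 0\le m\le2w_{\max}.
\label{eq:mn}
\end{equation}
The upper bound on $n$ is the Cauchy--Schwarz inequality. The one on $m$
holds because $k\le1/(2rV)$ gives $rkv^2\le w_{\max}$.

\emph{The drift.} From $h_{+1}\ge0$ and $p\ge1$ we get $rw/d\le m$. Hence
\begin{equation}
\begin{aligned}
L&\ge\frac{rz^2}{\rho}-m\Bigl(\frac{rz}{\rho}+k\rho v^2\Bigr)\\
&=-k\rho v^2\Bigl(\frac{r^2}{\rho^2}z+m\Bigr)\ \ge\ -3kw_{\max}\rho v^2 .
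\end{aligned}
\label{eq:drift}
\end{equation}

\emph{The authority.} The identities $\rho^2\sin\tilde\theta=dX+rY$ and
$\rho^2\cos\tilde\theta=dY-rX$ turn \eqref{eq:LAB} into
\[
B=\Bigl(\frac{v^2}{\ell_r}+\frac{vrm}{\rho d}+\frac{vdn}{\rho^2}\Bigr)Y
+\frac{v}{\rho}\Bigl(m-\frac{rn}{\rho}\Bigr)X .
\]
By \eqref{eq:mn}, the coefficient of $Y$ is at least $v^2/\ell_r$, and that
of $X$ has absolute value at most $2vw_{\max}/r$. Thus
$v^2|Y|\le\ell_r|B|+(2\ell_rw_{\max}/r)\,v|X|$. We also have
$\rho\le|X|+|Y|$, since $X^2+Y^2=\rho^2$, and $|X|\le|A|+2rk\rho v$, since
$\kappa d^{\,p}\le k\rho$. Therefore
\begin{equation}
\begin{aligned}
\rho v^2&\le v^2|X|+v^2|Y|\ \le\ vV|X|+\ell_r|B|\\
&\le v_{\max}V|A|+\ell_r|B|+2rkV\rho v^2\\
&\le M\Phi+2rkV\rho v^2 .
\end{aligned}
\label{eq:chain}
\end{equation}
The condition $k\le\bar\kappa$ says exactly that $1-2rkV\ge3kw_{\max}M$. So
\eqref{eq:chain} gives $\Phi\ge3kw_{\max}\rho v^2$, and $L+\Phi\ge0$ by
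\eqref{eq:drift}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:safety}}
\label{app:safety}

We use Luzin's property~(N): a locally absolutely continuous function $g$
on a relatively open subset of $[0,T]$ maps null sets to null
sets.\footnote{The domain is a countable union of compact intervals, so
consider one of them. Given $\varepsilon>0$, take $\delta$ from the
definition of absolute continuity, and cover the null set by countably many
disjoint intervals of total length less than $\delta$. The image of each
has length $|g(s)-g(s')|$, where $s$ and $s'$ maximize and minimize $g$ on
its closure. These lengths sum to at most $\varepsilon$.}

\begin{lemma}[Last crossing]
\label{lem:cross}
Let finitely many relatively open sets $O_i$ cover $[0,T]$, and let
$f_i:O_i\to\mathbb R$ be locally absolutely continuous. Suppose that
\[
F(t):=\max\{f_i(t):t\in O_i\}
\]
is continuous and $F(0)\ge0$. Suppose also that, at almost every $t$ with
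$F(t)<0$, some $i$ has $f_i(t)=F(t)$ and $\dot f_i(t)\ge0$. Then $F(T)\ge0$.
\end{lemma}

\emph{Proof:} Let $N$ be the null set of times at which the last hypothesis
fails. Put $G=e^{-t}F$ and $g_i=e^{-t}f_i$, and suppose $G(T)<0$. By
property~(N), there is a level $\lambda\in(G(T),0)$ outside every
$g_i(N\cap O_i)$. By continuity there is a last time $\tau<T$ with
$G(\tau)=\lambda$, and $G<\lambda$ on $(\tau,T]$.

Since $G(\tau)$ is one of the values $g_i(\tau)$, the choice of $\lambda$
gives $\tau\notin N$. As $F(\tau)<0$, some $i$ has $g_i(\tau)=\lambda$ and
$\dot g_i(\tau)=e^{-\tau}\dot f_i(\tau)-\lambda>0$. Then $G\ge g_i>\lambda$
just after $\tau$, a contradiction. \hfill$\blacksquare$

\medskip
\emph{Proof of the theorem.} Fix a time $T>0$ at which the trajectory is
defined. Each $f_i$ below is a smooth function of the state on an open set,
evaluated along the trajectory, so it is locally absolutely continuous.

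\emph{Step 1: $\rho\ge r$.} Apply the lemma to the single function
$\|\Delta\bm p\|^2-r^2$. Almost everywhere, its rate is $0$ where $\rho=0$
and is $2\rho\dot\rho\ge0$ where $0<\rho<r$, by \eqref{eq:con}. Hence
$\rho(T)\ge r$. Since $T$ is arbitrary, $h$ is defined and continuous along
the whole trajectory.

\emph{Step 2: $h\ge0$.} Apply the lemma to $h_0$ on $[0,T]$ and to $h_{+1}$
and $h_{-1}$ on $\{t\in[0,T]:\rho(t)>r\}$. By \eqref{eq:third}, $F=h$. At
almost every time with $h<0$, \eqref{eq:con} supplies the required index:
\[
\begin{aligned}
h_\sigma&=h, & \dot h_\sigma&\ge-\alpha(h)\ge0 &&\text{if }\rho>r,\\
h_0&=h, & \dot h_0&=-r\dot w\ge0 &&\text{if }\rho=r.
\end{aligned}
\]
Hence $h(x(T))\ge0$, and $x(T)\in\mathcal C$. \hfill$\blacksquare$

\end{document}
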